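\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,scale=0.75]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The bootstrapped empirical process of long-range dependent data:\\ a short proof without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Tewes, the block bootstrap empirical process of a long-range dependent subordinated Gaussian sequence converges to a deterministic function times a normal variable. We give a short, self-contained proof. It rests on an explicit $L^2$ bound for the remainder in the reduction principle, which involves neither the sample size nor the number of resampled blocks.

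\medskip
\noindent\textbf{Keywords:} long-range dependence, block bootstrap, empirical process, reduction principle.
\end{abstract}

\section{Introduction}

The moving block bootstrap of K\"unsch \cite{Kun} adapts Efron's method \cite{Efr} to time series by resampling stretches of consecutive observations. Under weak dependence it reproduces the Gaussian limit of the empirical process, see B\"uhlmann \cite{Buh}, Naik-Nimbalkar and Rajarshi \cite{NaRa} and Peligrad \cite{Pel}. For long-range dependent transformations of a Gaussian sequence, Dehling and Taqqu \cite{DeTa} found a limit of another kind: a deterministic function multiplied by a single random variable, which need not be normal. Lahiri \cite{Lah} proved that the bootstrapped sample mean of such data is nevertheless asymptotically normal. Tewes \cite{Tew} obtained the corresponding result for the empirical process. The bootstrap keeps the deterministic function, which can therefore be estimated up to sign, and replaces the random factor by a normal one.

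The proof in \cite{Tew}, the only one we know of, carries the dyadic chaining of \cite{DeTa} over to the bootstrap. The length of the chain grows with the number of resampled blocks, and the bias of the bootstrap centering has to be estimated along every link. Here we cut the line only once, at the quantiles of order $j/l$, where $l$ is the block length. Fourier inversion controls the remainder at all cut points by means of one variance bound. Between the cut points Doob's inequality suffices, because the resampled blocks are conditionally independent. The centering needs no estimate in either step. We also include a direct proof of the required case of Lahiri's theorem, so that no limit theorem for dependent data is assumed.

\section{Main results}

Let $(X_i)_{i\ge1}$ be a stationary Gaussian sequence with standard normal marginals and covariances
\[
\rho(k)=E[X_1X_{1+k}]=k^{-D}L(k),\qquad k\ge1,
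\]
where $0<D<1$ and $L$ is slowly varying (in particular, eventually positive). The observations are $Y_i=G(X_i)$, with $G:\R\to\R$ measurable. Their distribution function $F$ may have jumps. With $H_q$ the monic Hermite polynomials, put
\[
J_q(x)=E[1_{\{Y_1\le x\}}H_q(X_1)],\qquad m=\min\{q\ge1: J_q(x)\ne0\text{ for some }x\}.
\]
The number $m$ is the Hermite rank of the class $\{1_{\{G(\cdot)\le x\}}-F(x):x\in\R\}$. We assume $mD<1$ throughout and use the normalization of \cite{DeTa},
\[
d_n^2=\Var\Big(\sum_{i=1}^nH_m(X_i)\Big)=m!\sum_{i,j\le n}\rho(i-j)^m .
\]
Karamata's theorem \cite[Section 1.5]{BGT} gives
\begin{equation}\label{dn}
d_n^2\sim m!\sum_{i,j\le n}|\rho(i-j)|^m\sim\frac{2\,m!}{(1-mD)(2-mD)}\,n^{2-mD}L(n)^m .
\end{equation}
In \cite{Tew} the constant in \eqref{dn} is suppressed. It is the one that gives the random factors below unit variance. Theorems A and B are recalled for comparison only.

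\begin{theoremA}[Dehling, Taqqu \cite{DeTa}]
In $D[-\infty,\infty]$ with the supremum norm,
\[
\frac1{d_n}\sum_{i=1}^n\big(1_{\{Y_i\le x\}}-F(x)\big)\xrightarrow{\mathcal D}\frac{J_m(x)}{m!}\,Z_m .
\]
The variable $Z_m$ has mean $0$ and variance $1$, and it is normal exactly when $m=1$.
\end{theoremA}

To define the bootstrap, fix a block length $l=l(n)\le n$ and a number of blocks $p=p(n)$. Let $N=n-l+1$ and $B_i=\{i,\dots,i+l-1\}$ for $1\le i\le N$. Draw $U_1,\dots,U_p$ uniformly from $\{1,\dots,N\}$, independently of each other and of $(X_i)$, and set
\[
X^*_{(k-1)l+j}=X_{U_k+j-1}\quad(1\le k\le p,\ 1\le j\le l),\qquad Y_i^*=G(X_i^*).
\]
We write $P^*$, $E^*$ and $\Var^*$ for probability, expectation and variance given $X_1,\dots,X_n$. The objects of interest are
\[
W_n^*(x)=\frac1{p^{1/2}d_l}\sum_{i=1}^{pl}\big(1_{\{Y_i^*\le x\}}-E^*1_{\{Y_i^*\le x\}}\big),\qquad
Z_n^*=\frac1{p^{1/2}d_l}\sum_{i=1}^{pl}\big(H_m(X_i^*)-E^*H_m(X_i^*)\big).
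\]
Conditioning on $Y_1,\dots,Y_n$ instead changes neither $W_n^*$ nor its conditional law. As in \cite{NaRa,Tew}, ``$\xrightarrow{\mathcal D}_*$ in probability'' means that each subsequence contains a further one along which the conditional laws converge weakly almost surely.

\begin{theoremB}[Lahiri \cite{Lah}, for the function $H_m$]
If $l,p\to\infty$ and $l=O(n^{1-\epsilon})$ for some $0<\epsilon<1$, then $Z_n^*\xrightarrow{\mathcal D}_*\mathcal N(0,1)$ in probability.
\end{theoremB}

The result we prove is Theorem 2.1 of \cite{Tew}. It is stated there for $l=O(n^{1-\epsilon})$, and our argument needs only $l=o(n)$.

\begin{theorem}\label{main}
Let $m$ be the Hermite rank defined above and $0<D<1/m$. Suppose that $l\to\infty$, $l/n\to0$ and $p\to\infty$. Then, in $D[-\infty,\infty]$ with the supremum norm,
\[
W_n^*(x)\xrightarrow{\mathcal D}_*\frac{J_m(x)}{m!}\,Z\quad\text{in probability},
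\]
where $Z$ is a standard normal variable.
\end{theorem}

Following \cite{DeTa,Tew}, we deduce the theorem from a reduction principle, that is, from a uniform bound on
\[
S_n^*(x)=W_n^*(x)-\frac{J_m(x)}{m!}\,Z_n^* .
\]
The simplification lies in the proof of this bound. Let $\|\cdot\|$ be the $L^2$ norm with respect to the data and the resampling together, and put
\[
\delta_l^2=d_l^{-2}\sum_{i,j\le l}|\rho(i-j)|^{m+1}.
\]
The double sum is at most $2l\sum_{0\le k<l}|\rho(k)|^{m+1}=l^{\max\{1,\,2-(m+1)D\}+o(1)}$. Hence, by \eqref{dn},
\begin{equation}\label{delta}
\delta_l^2=O(l^{-\gamma})\qquad\text{for every }0<\gamma<\min\{D,1-mD\}.
\end{equation}

\begin{lemma}[Bootstrap reduction principle in $L^2$]\label{reduction}
For all $1\le l\le n$ and all $p\ge1$,
\[
\Big\|\sup_x|S_n^*(x)|\Big\|\le(10+\log l)\,\delta_l .
\]
\end{lemma}

\begin{remark}
The uniformity in $p$ matters. The last estimate of the chaining argument in \cite{Tew} bounds $(\log pl)^5$ by a small power of $l$. This does not follow from the hypotheses, as the choice $l=\lfloor\log n\rfloor$, $p=\lfloor n/l\rfloor$ shows. Lemma \ref{reduction} covers such choices too.
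\end{remark}

\section{Preliminary results}

By a step function we mean a finite complex linear combination of indicators of intervals, where single points and unbounded intervals are allowed. For a step function $g$ let $J_q(g)=E[g(Y_1)H_q(X_1)]$, and define
\begin{gather*}
T_i=\frac1{d_l}\sum_{j\in B_i}H_m(X_j),\qquad
R_i(g)=\frac1{d_l}\sum_{j\in B_i}\big(g(Y_j)-Eg(Y_1)\big)-\frac{J_m(g)}{m!}\,T_i,\\
S^*(g)=p^{-1/2}\sum_{k=1}^p\big(R_{U_k}(g)-E^*R_{U_k}(g)\big).
\end{gather*}
The maps $J_q$, $R_i$ and $S^*$ are linear in $g$. We identify an interval $A$ with its indicator and write $F(A)=P(Y_1\in A)$. Then
\[
S_n^*(x)=S^*\big((-\infty,x]\big),\qquad Z_n^*=p^{-1/2}\sum_{k=1}^p\big(T_{U_k}-E^*T_{U_k}\big),\qquad ET_i^2=1 .
\]

The first lemma is the usual Hermite variance computation. It is applied to indicators of intervals in \cite{DeTa}, and we shall also apply it to oscillating functions.

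\begin{lemma}\label{variance}
Every step function $g$ satisfies $\|S^*(g)\|\le\|R_1(g)\|\le\delta_l\|g(Y_1)\|$. Moreover, $\|Z_n^*\|\le1$.
\end{lemma}

\begin{proof}
Under $P^*$ the summands of $S^*(g)$ are centered and i.i.d., so
\[
E^*|S^*(g)|^2\le E^*|R_{U_1}(g)|^2=\frac1N\sum_{i=1}^N|R_i(g)|^2 .
\]
Taking expectations gives $\|S^*(g)\|\le\|R_1(g)\|$ by stationarity. In the same way $\|Z_n^*\|\le\|T_1\|=1$.

For $1\le q<m$ the functional $J_q$ vanishes on the half-lines $(-\infty,x]$. By dominated convergence and linearity it vanishes on all step functions. Thus, in $L^2$,
\begin{equation}\label{expansion}
R_1(g)=\frac1{d_l}\sum_{q>m}\frac{J_q(g)}{q!}\sum_{j\le l}H_q(X_j).
\end{equation}
Since $E[H_q(X_i)H_r(X_j)]=1_{\{q=r\}}\,q!\,\rho(i-j)^q$, Bessel's inequality yields
\[
\|R_1(g)\|^2=\frac1{d_l^2}\sum_{q>m}\frac{|J_q(g)|^2}{q!}\sum_{i,j\le l}\rho(i-j)^q\le\delta_l^2\,\|g(Y_1)\|^2 .\qedhere
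\]
\end{proof}

The second lemma uses the classical device of symmetrizing and then sorting the points, familiar from weighted empirical processes, compare \cite{MaZi} and \cite[Section 2.3]{VaWe}.

\begin{lemma}\label{doob}
Let $\mu_1,\dots,\mu_p$ be i.i.d.\ random elements of a finite set of finite positive measures on $\R$. Then
\[
E\sup_x\Big|\sum_{k=1}^p(\mu_k-E\mu_k)(-\infty,x]\Big|^2\le16\,p\,E[\mu_1(\R)^2].
\]
\end{lemma}

\begin{proof}
Let $(\mu_k')$ be an independent copy of $(\mu_k)$ and let $(\varepsilon_k)$ be independent symmetric signs. By Jensen's inequality the left side does not decrease when $\mu_k-E\mu_k$ is replaced by $\mu_k-\mu_k'$, which has the law of $\varepsilon_k(\mu_k-\mu_k')$. It is therefore at most $4E\sup_x|\sum_k\varepsilon_k\mu_k(-\infty,x]|^2$.

Now fix the $\mu_k$ and put $a_k=\mu_k(\R)$. Write $\mu_k(-\infty,x]=a_kP(V_k\le x)$ with random points $V_k$ independent of the signs. By Jensen's inequality again,
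\[
E_\varepsilon\sup_x\Big|\sum_k\varepsilon_k\mu_k(-\infty,x]\Big|^2
\le E_VE_\varepsilon\sup_x\Big|\sum_{k:\,V_k\le x}\varepsilon_ka_k\Big|^2\le4\sum_ka_k^2 .
\]
The last step is Doob's $L^2$ inequality for the partial sums of the $\varepsilon_ka_k$, taken in order of increasing $V_k$. It remains to average over the $\mu_k$.
\end{proof}

The third lemma replaces Theorem B and plays no part in the reduction principle. Consistency of the bootstrap variance in this setting goes back to Lahiri \cite{Lah}. See Zhang, Lahiri and Nordman \cite{ZLN} for sharp rates when $L$ is asymptotically constant, and Tewes, Politis and Nordman \cite{TPN} for its role in bootstrap central limit theorems.

\begin{lemma}\label{scalar}
If $l\to\infty$ and $l/n\to0$, then $ET_1^4=O(1)$ and $\Var^*(T_{U_1})\to1$ in probability.
\end{lemma}

\begin{proof}
Let $n$ be large, and let $C$ denote constants depending only on $m$ and $\rho$. Write $\rho_{ab}=\rho(a-b)$ and
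\[
\kappa_{ik}=\frac{m!}{d_l^2}\sum_{a\in B_i,\,b\in B_k}|\rho_{ab}|^m,\qquad\bar\kappa=\frac1{N^2}\sum_{i,k\le N}\kappa_{ik}.
\]
Without the absolute values $\kappa_{ik}$ would equal $E[T_iT_k]\le1$. As $\rho$ is negative at only finitely many lags, $\kappa_{ik}\le1+Cl/d_l^2\le C$. Each index lies in at most $l$ blocks, so \eqref{dn} and Potter's bound $\rho(n)/\rho(l)\le C(l/n)^{D/2}$ \cite[Theorem 1.5.6]{BGT} give
\[
\bar\kappa\le C\,\frac{l^2d_n^2}{N^2d_l^2}\le C\Big(\frac{\rho(n)}{\rho(l)}\Big)^m\to0 .
\]
Comparing coefficients in the expectation of a product of four generating functions $e^{tx-t^2/2}=\sum_qH_q(x)t^q/q!$ gives the standard formula
\[
E[H_m(X_a)H_m(X_b)H_m(X_c)H_m(X_e)]
=\sum_{u+v+w=m}\frac{(m!)^4}{(u!\,v!\,w!)^2}(\rho_{ab}\rho_{ce})^u(\rho_{ac}\rho_{be})^v(\rho_{ae}\rho_{bc})^w .
\]
Sum over $a,b\in B_i$ and $c,e\in B_k$, and divide by $d_l^4$. The term $u=m$ contributes $1$. By H\"older's inequality with exponents $m/u$, $m/v$, $m/w$, any other term contributes at most $C(\kappa_{ii}\kappa_{kk})^{u/m}\kappa_{ik}^{2(v+w)/m}$ in absolute value, where $v+w\ge1$. Since the $\kappa_{ik}$ are bounded,
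\[
\big|E[T_i^2T_k^2]-1\big|\le C\kappa_{ik}^{1/m}.
\]
The case $i=k$ bounds $ET_1^4$. Averaging over $i$ and $k$ gives $\|E^*T_{U_1}^2-1\|^2\le C\bar\kappa^{1/m}\to0$ by concavity. Finally, $\|E^*T_{U_1}\|^2\le\bar\kappa\to0$.
\end{proof}

\section{Proof of the main result}

\begin{proof}[Proof of Lemma \ref{reduction}]
Let $t_j=\inf\{x:F(x)\ge j/l\}$ for $1\le j<l$. The distinct points $t_j$ and the open intervals into which they cut $\R$ form a partition into $M\le2l$ cells $A_1,\dots,A_M$, numbered from left to right. Let $\mathcal A$ be the family of open cells. Since $F(t_j-)\le j/l\le F(t_j)$,
\[
F(A)\le1/l\qquad\text{for all }A\in\mathcal A .
\]
A half-line $(-\infty,x]$ consists of the cells $A_1,\dots,A_k$ for some $k\ge0$, followed by at most one piece $A^x=A\cap(-\infty,x]$ of an open cell $A$. Hence
\begin{equation}\label{split}
\sup_x|S_n^*(x)|\le\max_{k\le M}\Big|\sum_{j\le k}S^*(A_j)\Big|+\max_{A\in\mathcal A}\sup_x|S^*(A^x)| .
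\end{equation}

\emph{Whole cells.} We use the completion method of P\'olya and Vinogradov \cite[Chapter 12]{IwKo}, which here gives a bound of Rademacher--Menshov type. The step function $g_\theta=\sum_{j=1}^Me^{2\pi\ii j\theta}1_{A_j}$ has modulus one, so $\|S^*(g_\theta)\|\le\delta_l$ by Lemma \ref{variance}. By linearity and Fourier inversion,
\[
\sum_{j\le k}S^*(A_j)=\int_{-1/2}^{1/2}S^*(g_\theta)\sum_{j=1}^ke^{-2\pi\ii j\theta}\,d\theta .
\]
For every $k\le M$ the geometric sum has modulus at most $\min\{M,1/(2|\theta|)\}$. Minkowski's inequality therefore gives
\begin{equation}\label{coarse}
\Big\|\max_{k\le M}\Big|\sum_{j\le k}S^*(A_j)\Big|\Big\|
\le\delta_l\int_{-1/2}^{1/2}\min\Big\{M,\frac1{2|\theta|}\Big\}\,d\theta=(1+\log M)\,\delta_l .
\end{equation}

\emph{Pieces of cells.} Let $\nu_i$ be the measure that puts mass $1/d_l$ at each $Y_j$, $j\in B_i$, counted with multiplicity. Then
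\begin{equation}\label{piece}
S^*(A^x)=p^{-1/2}\sum_{k=1}^p(\nu_{U_k}-E^*\nu_{U_k})(A^x)-\frac{J_m(A^x)}{m!}\,Z_n^* .
\end{equation}
From $d_l^2\le m!\,l^2$ and from the diagonal terms of $\delta_l^2$ we get
\begin{equation}\label{small}
\frac1{m!\,l}\le\frac l{d_l^2}\le\delta_l^2 .
\end{equation}
For an interval $I$ contained in an open cell, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
J_m(I)^2\le\frac1l\,E\big[1_{\{Y_1\in I\}}H_m(X_1)^2\big]\le\frac{m!}l .
\end{equation}
So the last term of \eqref{piece} is bounded by $\delta_l|Z_n^*|$, uniformly in $A$ and $x$, and this bound has norm at most $\delta_l$.

For the first term of \eqref{piece}, bound the maximum over $A$ by a sum and apply Lemma \ref{doob}, under $P^*$, to the restrictions of the $\nu_{U_k}$ to $A$. By stationarity,
\begin{equation}\label{fine}
E\max_{A\in\mathcal A}\sup_x\Big|p^{-1/2}\sum_{k=1}^p(\nu_{U_k}-E^*\nu_{U_k})(A^x)\Big|^2\le16\sum_{A\in\mathcal A}\|\nu_1(A)\|^2 .
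\end{equation}
The three terms of $\nu_1(A)=lF(A)/d_l+J_m(A)T_1/m!+R_1(A)$ are orthogonal by \eqref{expansion}. The cells are disjoint, so Lemma \ref{variance}, the first inequality of \eqref{cs} and \eqref{small} yield
\[
\sum_{A\in\mathcal A}\|\nu_1(A)\|^2
\le\sum_{A\in\mathcal A}\Big(\frac{l^2F(A)^2}{d_l^2}+\frac{J_m(A)^2}{(m!)^2}+\delta_l^2F(A)\Big)
\le\frac l{d_l^2}+\frac1{m!\,l}+\delta_l^2\le3\delta_l^2 .
\]
Thus \eqref{fine} is at most $48\delta_l^2$, and the second term of \eqref{split} has norm at most $(\sqrt{48}+1)\delta_l\le8\delta_l$. Adding \eqref{coarse} and using $\log M\le1+\log l$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{reduction} and \eqref{delta}, by Lemma \ref{scalar}, and because $E[E^*T_{U_1}^4]=ET_1^4$ and $p\to\infty$, we have
\[
E^*\sup_x|S_n^*(x)|^2\to0,\qquad\Var^*(T_{U_1})\to1,\qquad p^{-1}E^*T_{U_1}^4\to0
\]
in probability. Given a subsequence, pass to a further one along which all three limits hold almost surely, and fix a realization of the data for which they do.

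The second and third limits give $Z_n^*\xrightarrow{\mathcal D}Z$ under $P^*$, by Lyapunov's central limit theorem. The function $J_m$ is bounded and c\`adl\`ag, so $z\mapsto zJ_m/m!$ maps $\R$ continuously into $D[-\infty,\infty]$ with the supremum norm. Hence $Z_n^*J_m/m!\xrightarrow{\mathcal D}ZJ_m/m!$. By the first limit and Slutsky's lemma, $W_n^*=Z_n^*J_m/m!+S_n^*$ has the same weak limit.
\end{proof}

\end{document}
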